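\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\one}{\mathbf{1}}
\let\hat\widehat
\let\tilde\widetilde
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Minimax Rates for Hellinger and Power Divergence Projections\\ of Counterfactual Densities That May Vanish}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A counterfactual density can be summarized by its projection onto a parametric model. Kennedy, Balakrishnan and Wasserman gave root-$n$ estimators of such projections for generic distances, with second-order dependence on nuisance errors. For the Hellinger distance their conditions keep the density away from zero. We determine the exact price of dropping this restriction. We assume a bounded scalar outcome, treatment positivity, conditional densities that are $s$-H\"older in the outcome, and a well-separated projection onto a smooth positive model. Given estimates of the propensity score and conditional density with $L_2$ errors $\epsilon_\pi$ and $\epsilon_\eta$, and under a mild lower limit on $\epsilon_\eta$, the minimax error of the Hellinger projection has order
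\[
(\log n/n)^{s/(2s+2)}/\log n+\min\{\epsilon_\pi,\sqrt{\epsilon_\pi\epsilon_\eta}\}
\]
for every $s>0$. Thus no finite smoothness gives a uniform root-$n$ rate, even in a randomized trial, although the efficiency bound is uniformly bounded. Nuisance errors of order $n^{-1/4}$ allow no rate better than $n^{-1/4}$. The squared Hellinger distance between two counterfactual densities has the same minimax rate. We also find the exact rate for projections in every power divergence of index $\alpha\in(0,1)$. With equal nuisance errors, it is root-$n$ if and only if $s(2\alpha-1)\ge1$ and those errors are $O(n^{-1/(4\alpha)})$. The optimal estimator combines outcome-specific calibration weights, an adaptive partition, and extrapolation across resolution levels.
\end{abstract}

\section{Introduction}

To approximate a counterfactual density by a parametric model, one has to choose a distance. \citet{kbw} developed a theory that covers many choices at once. They derived the efficient influence function of the projection parameter, and showed that a one-step estimator has a second-order remainder. Nuisance estimates converging at rate $n^{-1/4}$ then give a root-$n$ estimate of the projection. They also pointed out, following \citet{beran}, that the Hellinger distance is attractive for its resistance to contamination.

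Their rate theorem assumes that a certain transformation of the outcome is bounded. For the Kullback--Leibler (KL) and $L_2$ distances, this is a condition on the working model, which the analyst chooses. For the Hellinger distance, it amounts to a positive lower bound on the unknown counterfactual density. Such a bound excludes thin tails, and gaps between subgroups that respond differently to treatment. These are among the features that make a density worth estimating. Moreover, the efficiency bound gives no sign that the restriction is needed, because the density cancels from the second moment of the Hellinger transformation.

We show that the restriction is needed, and find the best rate available without it. We consider the power divergences of index $\alpha\in(0,1)$, which include Hellinger at $\alpha=1/2$ and approach KL as $\alpha\to1$. Suppose that the outcome lies in $[0,1]$, its conditional densities are $s$-H\"older in the outcome, and the propensity score and conditional density are estimated with $L_2$ errors $\epsilon_\pi$ and $\epsilon_\eta$. Under the regularity conditions of Sections~\ref{sec:setup} and~\ref{sec:target}, and the lower limit \eqref{eq:floor} on $\epsilon_\eta$, the minimax error of the projection has order
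\begin{equation}\label{eq:rate}
R_{n,\alpha}=n^{-1/2}+\rho_n^\alpha+\Omega_\alpha ,
\end{equation}
where
\[
\rho_n=\frac{(\log n/n)^{s/(s+1)}}{(\log n)^2},\qquad
\Omega_\alpha=\begin{cases}
\min\{(\epsilon_\pi\epsilon_\eta)^\alpha,\ \epsilon_\pi^{2\alpha}\},&\alpha\le1/2,\\
\min\{(\epsilon_\pi\epsilon_\eta)^\alpha,\ \epsilon_\pi\epsilon_\eta^{2\alpha-1}\},&\alpha>1/2.
\end{cases}
\]
The upper and lower bounds agree up to constants for every $s>0$. For Hellinger, the second term is always slower than root-$n$. The third is of first order when the two nuisance errors are comparable, so the usual rate benefit of double robustness is lost.

There is a substantial literature on integral functionals of a density that is bounded away from zero. There, smoothness $1/4$ suffices for root-$n$ estimation in one dimension \citep{bm,kp}, including for power divergences \citep{kkpw}. Small probabilities call for different methods, based on polynomial approximation and moment matching \citep{lns,cl,wy}. These give sharp rates for power sums and divergences of discrete distributions \citep{jvhw,hjw}. The closest work is by \citet{hjww}, who found the minimax rate for the entropy of a density that may vanish, in any dimension. Their theorem requires $s\le2$, with smoothness measured in an integrated norm. Over H\"older balls, their upper and lower bounds differ by a power of $\log n$; see also \citet{jgh}. Our lower bound $\rho_n^\alpha$ adapts their construction. With no smoothness at all, \citet{pbw} and \citet{mbs} study approximate versions of the Hellinger projection problem.

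We treat nuisance estimates in the structure-agnostic framework of \citet{bkw}. In that framework \citet{js} proved that the product of nuisance errors is the optimal remainder for the average treatment effect. Like theirs, our nuisance lower bound uses random-sign mixtures in the tradition of \citet{r09}. Placing the perturbation where the density is small produces the larger term $\Omega_\alpha$.

Most of the new work lies in showing that these lower bounds are sharp. There are three obstacles. First, an additive doubly robust correction can make the estimated density negative on average, and the approximating polynomials grow exponentially on negative arguments. We use positive weights, calibrated separately at each outcome value. Second, for $s>2$ a nonnegative H\"older function need not be nearly constant on the scale suggested by its height \citep{rsh}. We isolate the exceptional locations with an adaptive partition. Third, the usual single-bandwidth analysis loses a power of $\log n$. We remove the smoothing bias by analytic continuation in a parameter that damps the fine resolution levels.

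Sections~\ref{sec:setup} and~\ref{sec:target} give the assumptions and targets. Section~\ref{sec:lower} contrasts the efficiency bound with the minimax lower bounds. Section~\ref{sec:est} constructs the estimator and gives matching upper bounds, and Section~\ref{sec:ill} works through an example. All proofs are in the appendix.

\section{Setup}\label{sec:setup}

We observe $n$ independent copies of $Z=(X,A,Y)\sim\Pb$, with $X\in[0,1]^d$, $A\in\{0,1\}$ and $Y\in[0,1]$. The distribution of $X$ is unknown and unrestricted. Let $\pi_a(x)=\Pb(A=a\mid X=x)$, let $\eta_a(y\mid x)$ be the density of $Y$ given $X=x$ and $A=a$, and put
\[
p_a(y)=\int\eta_a(y\mid x)\,d\Pb(x).
\]
Under consistency and no unmeasured confounding, $p_a$ is the density of the counterfactual outcome $Y^a$. When only one arm is involved, we take $a=1$ and drop the subscript. For functions of $x$, $\|\cdot\|$ is the $L_2(\Pb)$ norm. For vectors, $|\cdot|$ is the Euclidean norm.

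Let $k=\lceil s\rceil-1$. The H\"older ball $\mathcal H(s,M)$ consists of the functions $f$ on $[0,1]$ whose derivatives of orders $0,\dots,k$ are bounded by $M$, and for which $|f^{(k)}(y)-f^{(k)}(y')|\le M|y-y'|^{s-k}$.

\begin{assumption}[Positivity]\label{as:pos}
$\pi(x)\ge\kappa>0$ for all $x$.
\end{assumption}

\begin{assumption}[Smoothness in the outcome]\label{as:smooth}
$\eta(\cdot\mid x)\in\mathcal H(s,M)$ for all $x$.
\end{assumption}

\begin{assumption}[Nuisance estimates]\label{as:nuis}
We are given measurable functions $\hat\pi$ and $\hat\eta$, with values in $[\kappa,1]$ and $[0,M]$, such that for some $\epsilon_\pi,\epsilon_\eta\in[0,1]$,
\[
\|\hat\pi-\pi\|\le\epsilon_\pi,\qquad
\int_0^1\|\hat\eta(y\mid\cdot)-\eta(y\mid\cdot)\|^2\,dy\le\epsilon_\eta^2 .
\]
\end{assumption}

The nuisance estimates are treated as fixed, as they would be after conditioning on a separate training sample. A randomized trial has $\epsilon_\pi=0$. We assume no smoothness in $x$, and no lower bound on $\eta$ or $p$.

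\begin{remark}
Some of the lower bounds require
\begin{equation}\label{eq:floor}
\epsilon_\eta\ge n^{-1/2}+(\log n/n)^{s/(s+1)} .
\end{equation}
This excludes an $\hat\eta$ so accurate that it gives away the answer. The right side is $o(n^{-s/(2s+1)})$, and $n^{-s/(2s+1)}$ is the minimax $L_2$ rate for a H\"older density even without covariates. The upper bounds do not use \eqref{eq:floor}.
\end{remark}

\section{Target Parameters}\label{sec:target}

\subsection{Density Functions}

For $\alpha\in(0,1)$, the power divergence \citep{cr} is
\[
D_\alpha(p,g)=\frac{1}{\alpha(1-\alpha)}\Big(1-\int p^\alpha g^{1-\alpha}\Big).
\]
It is an $f$-divergence, and $D_{1/2}=2H^2$, where $H^2(p,g)=\int(\sqrt p-\sqrt g)^2$.

\begin{assumption}[Working model]\label{as:model}
The densities $g(\cdot;\beta)$ are distinct for distinct $\beta$ in a compact convex set $\mathcal B$ of fixed dimension. The function $g$ is positive and infinitely differentiable near $[0,1]\times\mathcal B$. The Fisher information is nonsingular at some interior point $\beta_*$.
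\end{assumption}

Examples are exponential families with smooth basis functions, and truncated cosine series with coefficients restricted to keep them positive. The model need not contain $p$. Write $G=g^{1-\alpha}$, and for an integrable function $r$ put
\[
\Psi_r(\beta)=\int r(y)G(y;\beta)\,dy .
\]
The projection parameter $\beta_0$ minimizes $D_\alpha\{p,g(\cdot;\beta)\}$. Equivalently, it maximizes $\Psi_{p^\alpha}$.

\begin{assumption}[Separation]\label{as:margin}
For a fixed $\gamma>0$ and all $\beta\in\mathcal B$, we have $\Psi_{p^\alpha}(\beta_0)-\Psi_{p^\alpha}(\beta)\ge\gamma|\beta-\beta_0|^2$.
\end{assumption}

This ensures that slow rates do not come from a flat criterion or from competing minimizers. Let $\mathcal P(\hat\pi,\hat\eta)$ contain the distributions satisfying Assumptions~\ref{as:pos}--\ref{as:nuis} and~\ref{as:margin}. The minimax risk is
\[
\mathfrak R_n(\beta_0)=\sup_{\hat\pi,\hat\eta}\ \inf_{\hat\beta}\ \sup_{\Pb\in\mathcal P(\hat\pi,\hat\eta)}\E_\Pb|\hat\beta-\beta_0| .
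\]

\subsection{Density Effects}

Our second target is the Hellinger density effect
\[
\psi=H^2(p_1,p_0)=2-2\int\sqrt{p_1p_0}.
\]
We define $\mathfrak R_n(\psi)$ in the same way, imposing only Assumptions~\ref{as:pos}--\ref{as:nuis}, in both arms and with the same constants.

Throughout, $n$ is sufficiently large. This threshold, and the constants implied by $\lesssim$ and $\asymp$, may depend on $\alpha,s,M,\kappa,\gamma$ and the working model. They do not depend on $\epsilon_\pi,\epsilon_\eta,\hat\pi,\hat\eta$ or $\Pb$.

\section{Efficiency Theory and Lower Bounds}\label{sec:lower}

\subsection{Density Functions}

We begin with what first-order theory predicts. For a function $T$ of the outcome, let $m_T(x)=\int T(y)\eta(y\mid x)\,dy$ and
\[
\phi(T)=\frac{A}{\pi(X)}\{T(Y)-m_T(X)\}+m_T(X)-\E m_T(X).
\]
If $p>0$ and $\beta_0$ is interior, Theorem~1 of \citet{kbw} gives the efficient influence function of $\beta_0$ as
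\[
\varphi=-\{\nabla^2\Psi_{p^\alpha}(\beta_0)\}^{-1}\,\phi\big(\alpha p^{\alpha-1}\nabla_\beta G(\cdot;\beta_0)\big).
\]

\begin{proposition}\label{prop:eff}
Let $\alpha\ge1/2$. Under Assumptions~\ref{as:pos}--\ref{as:margin}, if $p>0$ and $\beta_0$ is interior, then $\E|\varphi|^2\lesssim1$.
\end{proposition}

The bound does not depend on how close $p$ comes to zero. The next theorem shows that it nevertheless does not describe the minimax risk.

\begin{theorem}\label{thm:lower}
Fix $\alpha\in(0,1)$, $s>0$ and a model satisfying Assumption~\ref{as:model}. There are $M_0,\gamma_0>0$ such that the following holds for $M\ge M_0$, $\gamma\le\gamma_0$ and $\kappa\le1/4$. For all $\epsilon_\pi,\epsilon_\eta\in[0,1]$ we have $\mathfrak R_n(\beta_0)\gtrsim\Omega_\alpha$. If \eqref{eq:floor} holds, then
\[
\mathfrak R_n(\beta_0)\gtrsim n^{-1/2}+\rho_n^\alpha+\Omega_\alpha .
\]
Both bounds remain valid when the class is restricted to distributions with $\eta>0$ and $\beta_0$ interior.
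\end{theorem}

Both nonstandard terms arise on an interval of outcomes where the density is close to zero. For $\rho_n^\alpha$, this interval contains many small bumps, each receiving $O(\log n)$ observations. The data reveal low-order moments of the bump heights, but not the moment of order $\alpha$ on which the projection depends.

For $\Omega_\alpha$, the interval is reached only by a small covariate subgroup, and the nuisance errors are concentrated in that subgroup. Counterfactual probability $t$ on the interval moves the projection by order $t^\alpha$. A second-order error in $t$ is therefore amplified when $t$ is small. In this construction $p$ is known up to the single number $t$, so more smoothness in the outcome cannot help.

\begin{remark}
Theorem~\ref{thm:lower} does not contradict Theorem~3 of \citet{kbw}. That result assumes bounds on $p^{\alpha-1}\nabla_\beta G$ and on its derivative in $p$. Our result shows that, for a uniform guarantee, no estimator can make do with a bound on the variance of the influence function instead.
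\end{remark}

\subsection{Density Effects}

The same constructions apply to the effect parameter.

\begin{theorem}\label{thm:lowereff}
Fix $s>0$ and $\kappa\le1/4$, and let $M$ be sufficiently large. Under \eqref{eq:floor},
\[
\mathfrak R_n(\psi)\gtrsim\sqrt{\rho_n}+\min\{\epsilon_\pi,\sqrt{\epsilon_\pi\epsilon_\eta}\}.
\]
\end{theorem}

Here the difficult cases are those in which treatment almost eliminates a range of outcomes that is common under control.

\section{Estimation}\label{sec:est}

\subsection{Powers of the Density}

Both targets are built from integrals of $p^\alpha$. We construct a random function $\hat r$ whose integrals estimate those of $p^\alpha$. It depends on $(\alpha,s,M,\kappa)$, but not on $\epsilon_\pi$, $\epsilon_\eta$ or the working model.

To simplify notation, suppose that there are $4n$ observations, which changes only constants. The first two folds have $n$ observations each. The third has an independent Poisson$(n)$ number. If that number exceeds $2n$, we report an arbitrary parameter value. This has exponentially small probability and the losses are bounded, so we analyze the third fold as a Poisson process with intensity $n\Pb$. Write $L=\log n$.

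\medskip\noindent\emph{Step 1: Weights.}
For each $y$ and $\lambda\in[-\infty,\infty]$, with the convention $\infty\cdot0=0$, let
\[
\omega_{y,\lambda}(x)=\Big[\frac1{\hat\pi(x)}+\lambda\hat\eta(y\mid x)\Big]_{1/2}^{2/\kappa},\qquad
F_n(\lambda)=\Pn\big[\{A\omega_{y,\lambda}(X)-1\}\hat\eta(y\mid X)\big].
\]
The first bracket denotes truncation to $[1/2,2/\kappa]$, and $\Pn$ averages over the first fold. The function $F_n$ is continuous and nondecreasing. Let $\hat\lambda$ be the point closest to zero at which $|F_n|\le\rho_n$. If there is none, take $\hat\lambda=\infty$ when $F_n<-\rho_n$ throughout, and $\hat\lambda=-\infty$ otherwise. Put $\omega_y=\omega_{y,\hat\lambda}$.

This is truncated linear calibration \citep{ds} with a balance tolerance \citep{zub}, applied at each outcome value. Holding the weights fixed, define
\[
\tilde p(y)=\int\pi(x)\omega_y(x)\eta(y\mid x)\,d\Pb(x).
\]

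\begin{lemma}\label{lem:weights}
Under Assumptions~\ref{as:pos}--\ref{as:nuis}, $\E\int|\tilde p^\alpha-p^\alpha|\lesssim R_{n,\alpha}$.
\end{lemma}

The weights achieve the doubly robust bias bound and the inverse-weighting bias bound at the same time. The latter is the better one where $p$ is small. They also keep $\tilde p$ nonnegative.

\medskip\noindent\emph{Step 2: Partition.}
Let $h$ be the largest integer power of two with $h^{s+1}\le L/n$. Let $N(I)$ count the observations in the second fold with $A=1$ and $Y\in I$. Fix a power of two $S$ and constants $C_1,C_2$. Starting from the dyadic intervals of length $h$, apply the following rule to each interval $I$.
\begin{enumerate}
\item If $N(I)\le C_1L$ or $|I|\le1/n$, stop and call $I$ a \emph{sparse} leaf.
\item Otherwise, if each of the $S$ equal subintervals $I'$ of $I$ has $N(I')\ge N(I)/(2S)$, stop and call $I$ a \emph{flat} leaf.
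\item Otherwise, bisect $I$ and apply the rule to both halves.
\end{enumerate}
For a leaf $I$, put $\nu_I=\max\{N(I),C_1L\}$ and $b_I=C_2\nu_I/(n|I|)$. Also write $\mu(I)=\Pb(A=1,Y\in I)$.

\begin{lemma}\label{lem:partition}
Under Assumptions~\ref{as:pos}--\ref{as:nuis}, there are $S$, $C_2\ge1$ and $c_0\in(0,1)$, depending only on $(s,M,\kappa)$, with the following property. For every sufficiently large constant $C_1$, on an event $\mathcal E$ determined by the second fold and of probability at least $1-n^{-2}$:
\begin{enumerate}
\item[(a)] every leaf has $n\mu(I)\le2\nu_I$ and $\tilde p\le b_I$ on $I$, and every flat leaf has $\tilde p\ge c_0b_I$ on $I$;
\item[(b)] each initial interval contains $O(1)$ leaves of any given length.
\end{enumerate}
In particular, there are $O(L/h)$ leaves, and $\sum_I|I|^u\lesssim h^{u-1}$ for each fixed $u>0$.
\end{lemma}

Part (b) is what allows arbitrary $s$. An interval is split only if it lies near a complex root of a local Taylor polynomial, and that polynomial has at most $k$ roots.

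\medskip\noindent\emph{Step 3: Polynomials.}
Set
\[
\zeta=\frac1{4s+4},\qquad
D_0=\Big\lfloor\frac{\zeta L}{\log(225\cdot16^{10/s})}\Big\rfloor,\qquad
D_1=\lceil L/c_0\rceil .
\]
On a sparse leaf, let $Q_I$ be the best uniform approximation of degree $D_0$ to $x^\alpha$ on $[0,1]$. On a flat leaf, let $Q_I$ be the Taylor polynomial of degree $D_1$ of $x^\alpha$ at $x=1$. Call a leaf \emph{large} if $\nu_I>L^{(1+\alpha)/(1-\alpha)}$. Put $m_I=0$ on large leaves and $m_I=\lceil10D_0/s\rceil$ on the others.

\medskip\noindent\emph{Step 4: Extrapolation.}
For a polynomial $Q(x)=\sum_jq_jx^j$ and a bounded function $V$, an unbiased estimator of $Q(\E V)$ from the third fold is
\[
U_Q(V)=q_0+\sum_{j\ge1}\frac{q_j}{n^j}\sum_{i_1,\dots,i_j\ \mathrm{distinct}}V(Z_{i_1})\cdots V(Z_{i_j}).
\]
Let $K_I$ be the kernel of the $L_2(I)$ projection onto polynomials of degree at most $k$, extended by zero outside $I\times I$. For $y$ in a leaf $I$, let $I_j$ be the dyadic interval of length $2^{-j}|I|$ containing $y$. For complex $z$ with $|z|<1/2$, define
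\begin{equation}\label{eq:V}
V_{y,z}(Z)=\frac{A\omega_y(X)}{b_I}\Big[K_I(y,Y)+\sum_{j\ge1}z^j\{K_{I_j}(y,Y)-K_{I_{j-1}}(y,Y)\}\Big].
\end{equation}
Expand $U_{Q_I}(V_{y,z})=\sum_{j\ge0}\hat a_j(y)z^j$, and set
\begin{equation}\label{eq:rhat}
\hat r(y)=b_I^\alpha\sum_{j=0}^{m_I}\hat a_j(y).
\end{equation}
Only the levels $j\le m_I$ of \eqref{eq:V} enter this formula.

The parameter $z$ damps the fine resolution levels. At $|z|=1/4$ the variance is controlled. The expectation extends analytically to $|z|<2^s$, and at $z=1$ it has no smoothing bias. Formula \eqref{eq:rhat} extrapolates from the first region to the point $z=1$. It retains those products whose resolution levels sum to at most $m_I$. In this respect it is a version, with growing degree, of the truncated U-statistics of \citet{kp} and \citet{r08}.

\begin{lemma}\label{lem:bv}
Suppose Assumptions~\ref{as:pos}--\ref{as:nuis} hold and $C_1$ is a sufficiently large constant. Condition on the first two folds, assume $\mathcal E$, and write $\bar r=\E\hat r$. For $y$ in a leaf $I$,
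\begin{equation}\label{eq:pointwise}
|\bar r(y)-\tilde p(y)^\alpha|\lesssim(nL|I|)^{-\alpha},\qquad
\var\{\hat r(y)\}\lesssim\Lambda_Ib_I^{2\alpha}/\nu_I ,
\end{equation}
where $\Lambda_I=1$ on large leaves and $\Lambda_I=n^\zeta$ otherwise. Moreover,
\begin{equation}\label{eq:integrated}
\int|\bar r-\tilde p^\alpha|\lesssim\rho_n^\alpha,\qquad
\sup_{|w|\le1}\var\Big(\int w\hat r\Big)\lesssim n^{-1}+\rho_n^{2\alpha}.
\end{equation}
\end{lemma}

\begin{remark}
With one bandwidth $h$, the usual analysis balances a smoothing error $h^{s\alpha}$ against a polynomial approximation error $(nhL)^{-\alpha}$. This gives $(nL)^{-\alpha s/(s+1)}$, which exceeds $\rho_n^\alpha$ by the factor $L^{2\alpha/(s+1)}$. Step 4 makes the smoothing error negligible. It inflates the variance by $n^\zeta$, but averaging over the leaves absorbs this factor.
\end{remark}

\subsection{Density Functions}

Our estimator $\hat\beta$ is any measurable maximizer of $\Psi_{\hat r}$ over $\mathcal B$.

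\begin{theorem}\label{thm:upper}
Let $\alpha\in(0,1)$ and $s>0$. Under Assumptions~\ref{as:pos}--\ref{as:margin}, $\E|\hat\beta-\beta_0|\lesssim R_{n,\alpha}$. Hence, under the conditions of Theorem~\ref{thm:lower}, including \eqref{eq:floor},
\[
\mathfrak R_n(\beta_0)\asymp n^{-1/2}+\rho_n^\alpha+\Omega_\alpha .
\]
\end{theorem}

Comparing the three terms identifies exactly when the parametric rate survives.

\begin{corollary}\label{cor:rootn}
Under the conditions of Theorem~\ref{thm:lower}, including \eqref{eq:floor}, $\mathfrak R_n(\beta_0)=O(n^{-1/2})$ if and only if
\[
s(2\alpha-1)\ge1\quad\text{and}\quad\Omega_\alpha=O(n^{-1/2}).
\]
When $\epsilon_\pi=\epsilon_\eta$, the second condition is $\epsilon_\pi=O(n^{-1/(4\alpha)})$.
\end{corollary}

As $\alpha$ decreases from $1$ to $1/2$, the required smoothness rises to infinity, and the required nuisance rate moves from $n^{-1/4}$ to $n^{-1/2}$. The two nuisance functions also play different roles. For $\alpha\le1/2$ and within the range \eqref{eq:floor}, the conditional density estimate can improve the minimax rate only if it is more accurate than the propensity estimate.

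\subsection{Density Effects}

Construct $\hat r_1$ and $\hat r_0$ for the two arms, with $\alpha=1/2$, from separate halves of the data. Let $\hat\psi$ be $2-2\int\hat r_1\hat r_0$, truncated to $[0,2]$.

\begin{theorem}\label{thm:uppereff}
Let $s>0$, and suppose Assumptions~\ref{as:pos}--\ref{as:nuis} hold in both arms. Then $\E|\hat\psi-\psi|\lesssim R_{n,1/2}$. Hence, under the conditions of Theorem~\ref{thm:lowereff},
\[
\mathfrak R_n(\psi)\asymp\frac{(\log n/n)^{s/(2s+2)}}{\log n}+\min\{\epsilon_\pi,\sqrt{\epsilon_\pi\epsilon_\eta}\}.
\]
\end{theorem}

\section{Illustration}\label{sec:ill}

Take $s=2$ and $\epsilon_\eta=n^{-1/4}$. Theorem~\ref{thm:upper} gives the following minimax rates for the projection parameter.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
Distance & Trial ($\epsilon_\pi=0$) & Observational study ($\epsilon_\pi=n^{-1/4}$)\\
\hline
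$\alpha=1/4$ & $n^{-1/6}(\log n)^{-1/3}$ & $n^{-1/8}$\\
$\alpha=1/2$ (Hellinger) & $n^{-1/3}(\log n)^{-2/3}$ & $n^{-1/4}$\\
$\alpha=3/4$ & $n^{-1/2}$ & $n^{-3/8}$\\
\hline
\end{tabular}
\end{center}

For KL and $L_2$ projections, the results of \citet{kbw} give $n^{-1/2}$ in both columns, with no lower bound on $p$. Once the density may be small, the choice of distance therefore changes the attainable precision by a power of $n$.

\section{Discussion}

For power divergences with $\alpha\in(0,1)$, a lower bound on the counterfactual density does two jobs. It permits root-$n$ estimation under modest smoothness, and it keeps the effect of nuisance errors at second order. The rate \eqref{eq:rate} measures how much of each is lost without it.

Our results concern worst-case rates. The least favorable distributions vary with $n$, and the nuisance lower bound uses functions that are rough in the covariates. Smoothness in $x$ could reduce $\Omega_\alpha$. The estimator needs $s$ and $M$, and its constants were chosen for the proof. We have not treated adaptation, confidence intervals, or attainment of the efficiency constant in the root-$n$ regime. The partition argument is specific to scalar outcomes, since in higher dimensions a polynomial can vanish along a surface.

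\appendix
\section{Appendix: Proofs}

The letters $c,C$ denote positive constants that may change between occurrences. We use three classical facts. Let $e_D$ be the error of best uniform approximation to $x^\alpha$ on $[0,1]$ by polynomials of degree at most $D$.
\begin{enumerate}
\item[(F1)] For $\alpha\in(0,1)$, $e_D\asymp D^{-2\alpha}$ \citep{bern}.
\item[(F2)] There are two probability measures on $[0,1]$ whose moments of orders $1,\dots,D$ agree and whose moments of order $\alpha$ differ by $2e_D$. This is the duality used by \citet{lns} and \citet{jvhw}.
\item[(F3)] A polynomial of degree $D$ bounded by $1$ on $[0,1]$ is bounded by $15^D$ on the complex disc $|x|\le3$. This follows from Bernstein's growth bound $\max_\pm|w\pm\sqrt{w^2-1}|^D$ with $w=2x-1$ \citep[Chapter~4]{dl}.
\end{enumerate}

We also use a stability inequality. Put $\|f\|_*=|\int_0^1f|+\int_0^1|\int_0^tf|\,dt$. Integration by parts gives $\sup_\beta|\nabla\Psi_f(\beta)|\lesssim\|f\|_*$. Suppose $\Psi_r$ satisfies the separation condition at its maximizer $\beta$, and $\beta'$ maximizes $\Psi_{r'}$. Then
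\[
\gamma|\beta'-\beta|^2\le\Psi_r(\beta)-\Psi_r(\beta')\le\Psi_{r'-r}(\beta')-\Psi_{r'-r}(\beta).
\]
Since $\mathcal B$ is convex, the mean value theorem gives
\begin{equation}\label{eq:stab}
|\beta'-\beta|\lesssim\|r'-r\|_* .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:eff}}

For scalar $T$,
\[
\E\phi(T)^2=\E\frac{\var\{T(Y)\mid X,A=1\}}{\pi(X)}+\var\{m_T(X)\}\le\frac1\kappa\int T^2p .
\]
Assumption~\ref{as:margin} implies that the eigenvalues of $-\nabla^2\Psi_{p^\alpha}(\beta_0)$ are at least $2\gamma$. Hence $\E|\varphi|^2\lesssim\int p^{2\alpha-1}|\nabla_\beta G|^2\lesssim1$, because $p\le M$ and $\alpha\ge1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the standard reduction to testing. Suppose two priors give laws for the sample within total variation distance $1/4$. Suppose also that they put the target, each with probability at least $7/8$, in two sets at distance $\Delta$. The test that picks the set nearer to an estimator has error probabilities summing to at least $3/4$. So under one of the priors the estimator errs by at least $\Delta/2$ with probability at least $1/4$, and its maximal risk is at least $\Delta/8$.

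\paragraph{A density with a gap.}
Let $r_*=g(\cdot;\beta_*)^\alpha$. By H\"older's inequality, $\beta_*$ is the unique maximizer of $\Psi_{r_*}$. The Hessian there is $-\alpha(1-\alpha)$ times the Fisher information. Let $\partial_1$ denote differentiation in the first coordinate of $\beta$. The function $\partial_1g(\cdot;\beta_*)$ is nonzero and integrates to zero, so it is positive somewhere. We can therefore choose an interval $J_0\subset(0,1)$, and a closed ball $\mathcal B_0$ about $\beta_*$ in the interior of $\mathcal B$, such that $\partial_1G\ge c$ on $J_0\times\mathcal B_0$ and $\Psi_{r_*}$ is strongly concave on $\mathcal B_0$.

Outside the interior of $\mathcal B_0$, $\Psi_{r_*}$ is below its maximum by a fixed amount. The $C^2$ norm of $\Psi_r-\Psi_{r_*}$ is $O(\int|r-r_*|)$. Hence there is an open $L_1$ ball $\mathcal N$ about $r_*$ such that, for $r\in\mathcal N$, $\Psi_r$ has a unique maximizer $\beta(r)$, interior to $\mathcal B_0$, and satisfies the separation condition with a common constant $\gamma_0$.

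For $r,r'\in\mathcal N$, the first-order conditions give
\[
\int(r'-r)\,\partial_1G\{\cdot;\beta(r)\}=\int r'\big[\partial_1G\{\cdot;\beta(r)\}-\partial_1G\{\cdot;\beta(r')\}\big].
\]
Consequently,
\begin{equation}\label{eq:sep}
|\beta(r')-\beta(r)|\gtrsim\int(r'-r)\quad\text{if $r'-r$ is nonnegative and supported in $J_0$.}
\end{equation}

Multiply $g(\cdot;\beta_*)$ by a smooth cutoff that vanishes on a sufficiently short interval $J\subset J_0$, and renormalize. This gives a smooth density $p_*$ with $p_*=0$ on $J$ and $p_*^\alpha\in\mathcal N$. Fix a smooth density $\chi$ with compact support in $(0,1)$, and let $\chi_I$ be its affine rescaling to a density on an interval $I$. Put
\[
f_t=(1-t)p_*+t\chi_J .
\]
Multiplying $r$ by a positive constant does not change the maximizer of $\Psi_r$. We may thus apply \eqref{eq:sep} to the functions $\{f_t/(1-t)\}^\alpha$, which differ only on $J$. For a small constant $t_1\le1/2$, this shows that $f_t^\alpha\in\mathcal N$ and
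\begin{equation}\label{eq:sept}
|\beta(f_{t'}^\alpha)-\beta(f_t^\alpha)|\gtrsim(t')^\alpha-t^\alpha,\qquad 0\le t\le t'\le t_1 .
\end{equation}

In all three constructions below, $X$ is uniform and $\hat\pi=1/2$. Outcomes under $A=0$ have density $\chi_J$. The conditional densities have H\"older norms bounded by a constant, which we take as $M_0$.

\paragraph{The term $n^{-1/2}$.}
Let $\pi=1/2$, $t=t_1/2$ and $\hat\eta=f_t$. Compare $\eta=f_t$ with $\eta=f_{t+c/\sqrt n}$. For small $c$, both satisfy Assumption~\ref{as:nuis} by \eqref{eq:floor}. The KL divergence between the sample laws is at most $c^2/\{t(1-t)\}$. By \eqref{eq:sept}, the targets differ by at least a constant times $n^{-1/2}$.

\paragraph{The term $\rho_n^\alpha$.}
Let $\pi=1/2$ and $\hat\eta=p_*$. Divide $J$ into intervals $J_1,\dots,J_m$ of equal length $\ell$, where $(L/n)^{1/(s+1)}\le\ell\le2(L/n)^{1/(s+1)}$. For $\theta\in[0,1]^m$ and a small constant $c\le1$, put
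\[
q_\theta=p_*+\frac{cL}{n}\sum_{j=1}^m\theta_j\chi_{J_j},\qquad
\eta(\cdot\mid x)=p=q_\theta\Big/\int q_\theta .
\]
The bumps have disjoint supports, width at most $\ell$ and height $O(c\ell^s)$. So the H\"older norm of $p$ is bounded, and $\sup|p-p_*|=O(c\ell^s)$. For small $c$, Assumption~\ref{as:nuis} follows from \eqref{eq:floor}. Also $p^\alpha$ and $q_\theta^\alpha$ lie in $\mathcal N$, and $\beta_0=\beta(q_\theta^\alpha)$.

Take $D=\lceil30L\rceil$. Under prior $i\in\{0,1\}$, draw the $\theta_j$ independently from the $i$th measure in (F2), labelled so that measure $1$ has the larger moment of order $\alpha$. Let $r^{(i)}\in\mathcal N$ be the prior mean of
\[
q_\theta^\alpha=p_*^\alpha+\sum_j\theta_j^\alpha(cL\chi_{J_j}/n)^\alpha .
\]
Then $r^{(1)}-r^{(0)}$ is nonnegative and supported in $J$. Its integral has order $\ell^{s\alpha}D^{-2\alpha}\asymp\rho_n^\alpha$. By \eqref{eq:sep}, $|\beta(r^{(1)})-\beta(r^{(0)})|\gtrsim\rho_n^\alpha$. On the other hand, independence of the $\theta_j$ gives
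\[
\E_i\|q_\theta^\alpha-r^{(i)}\|_*\lesssim\sqrt m\,\ell^{1+s\alpha}=o(\rho_n^\alpha).
\]
By \eqref{eq:stab}, under prior $i$ the target lies within $o(\rho_n^\alpha)$ of $\beta(r^{(i)})$ with probability tending to one.

It remains to compare the sample laws. Consider a Poisson process with intensity $2nq_\theta$. Its counts in the $J_j$ are sufficient for $\theta$, and are independent Poisson$(\lambda\theta_j)$ variables with $\lambda=2cL$. Expand $e^{-\lambda\theta_j}$ in each Poisson probability, and cancel the matching moments. The two mixture laws of one count are then within total variation distance
\[
\sum_{i+i'>D}\frac{\lambda^{i+i'}}{i!\,i'!}=\sum_{j>D}\frac{(2\lambda)^j}{j!}\le\sum_{j>D}\Big(\frac{4eL}{j}\Big)^j\le\sum_{j>D}e^{-j}\le n^{-30}.
\]
The two mixture laws of the process are therefore within distance $mn^{-30}$. Except with probability $e^{-cn}$, the process has at least $n$ points. A random selection of $n$ of them is an independent sample from $p$, from which $Z_1,\dots,Z_n$ can be simulated without knowing $\theta$. So the total variation distance between the two sample mixtures tends to zero.

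\paragraph{The term $\Omega_\alpha$.}
We may assume $\epsilon_\pi,\epsilon_\eta>0$. For $u\in(0,1]$ and a small constant $c\le t_1/3$, set
\[
\xi=\tfrac12\min(1,\epsilon_\pi/u),\qquad b=c\min(1,\epsilon_\eta/u).
\]
Let $\mathcal X$ be the set where the first covariate is at most $u^2$. Put $\hat\eta=f_b$ on $\mathcal X$ and $\hat\eta=f_0$ elsewhere. Under the first hypothesis, $(\pi,\eta)=(\hat\pi,\hat\eta)$, so that $p=f_{u^2b}$.

For the second hypothesis, divide $\mathcal X$ into $4n^2$ cells of equal volume, and halve each cell. Let $\sigma(x)$ equal $1$ on one half and $-1$ on the other, with independent fair choices across cells. Leave the law unchanged outside $\mathcal X$. On $\mathcal X$, put
\[
\pi(x)=\frac{1+\xi\sigma(x)}2,\qquad\eta(\cdot\mid x)=f_{b(x)},\qquad b(x)=b\,\frac{1-\sigma(x)/2}{1+\xi\sigma(x)} .
\]
Then $\pi\in[1/4,3/4]$ and $0\le b(x)\le3b$. The propensity error is $\xi u/2\le\epsilon_\pi$. The conditional density error is $O(bu)$, which is at most $\epsilon_\eta$ for small $c$. For every choice of signs, $p=f_t$ with
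\[
t=u^2b\,\frac{1+\xi/2}{1-\xi^2}\ge u^2b(1+\xi/2).
\]
By \eqref{eq:sept}, the two targets differ by at least a constant times $\xi(u^2b)^\alpha$.

On $\mathcal X$, both $1-\pi$ and
\[
\pi\eta=\tfrac12\{(1+\xi\sigma)p_*+b(1-\sigma/2)(\chi_J-p_*)\}
\]
are affine in $\sigma$, and they reduce to the first hypothesis at $\sigma=0$. So, given covariates with no two in the same cell, the mixture has the same conditional law as the first hypothesis. A shared cell has probability at most $1/8$, which therefore bounds the total variation distance.

Choosing $u=\epsilon_\pi$ gives a separation of order $\min\{(\epsilon_\pi\epsilon_\eta)^\alpha,\epsilon_\pi^{2\alpha}\}$. This is at least $\Omega_\alpha$ unless $\alpha>1/2$ and $\epsilon_\eta>\epsilon_\pi$. In that case, $u=\epsilon_\eta$ gives order $\epsilon_\pi\epsilon_\eta^{2\alpha-1}$. This construction does not use \eqref{eq:floor}.

\paragraph{Strictly positive densities.}
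In each construction, mix both $\eta$ and $\hat\eta$ with the uniform density, giving the latter weight $\iota$. All constraints persist for small $\iota>0$. The sample laws move by at most $n\iota$ in total variation. By \eqref{eq:stab}, the targets move by $O(\iota^\alpha)$, and they remain interior. Letting $\iota\to0$ for fixed $n$ proves the last assertion. \qed

\subsection{Proof of Theorem~\ref{thm:lowereff}}

Take any smooth density $p_*$ vanishing on an interval $J$. Use the constructions for $\rho_n^\alpha$ and $\Omega_\alpha$ with $\alpha=1/2$, and set $\hat\pi_0=1/2$ and $\hat\eta_0=\eta_0=\chi_J$. Assumptions~\ref{as:pos}--\ref{as:nuis} then hold in both arms, and $\psi=2-2\int\sqrt{p_1\chi_J}$.

In the first construction, the prior means of $\int\sqrt{q_\theta\chi_J}$ differ by order $\sqrt{\rho_n}$, because $\chi_J$ is bounded below on a fixed subinterval. The prior standard deviations are $O(\ell^{(s+1)/2})$, and normalizing $q_\theta$ changes the integral by $O(\ell^s)$. Both are $o(\sqrt{\rho_n})$. In the second construction, the identity $\int\sqrt{f_t\chi_J}=\sqrt t$ replaces \eqref{eq:sept}. The total variation bounds are unchanged. \qed

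\subsection{Proof of Lemma~\ref{lem:weights}}

Fix $y$. Write $v=\hat\eta(y\mid\cdot)$, $\omega_\lambda=\omega_{y,\lambda}$, $u_\lambda=\omega_\lambda-1/\hat\pi$ and $F(\lambda)=\E F_n(\lambda)$. By the definition of $\hat\lambda$,
\begin{equation}\label{eq:mono}
\hat\lambda>\lambda\ \Rightarrow\ F_n(\lambda)\le\rho_n,\qquad\qquad
\hat\lambda>\lambda\ge0\ \Rightarrow\ F_n(\lambda)<-\rho_n .
\end{equation}
The mirror-image implications hold when $\hat\lambda<\lambda$.

\paragraph{Balance.}
The function $F$ is continuous and nondecreasing, with $F(-\infty)\le0\le F(\infty)$. For $2\rho_n\le t<F(\infty)$, choose a nonrandom $\lambda$ with $F(\lambda)=t$. If $F(\hat\lambda)>t$, then \eqref{eq:mono} gives $F_n(\lambda)\le t/2$. The summands of $F_n(\lambda)$ are bounded and have second moment $O(\|v\|^2)$. By Bernstein's inequality, this event has probability at most $\exp\{-cnt^2/(\|v\|^2+t)\}$. The lower tail is symmetric. Integrating over $t$, and using $1/n\lesssim\rho_n$, gives
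\begin{equation}\label{eq:balance}
\E|F(\hat\lambda)|\lesssim\|v\|/\sqrt n+\rho_n .
\end{equation}

\paragraph{Size of the adjustment.}
The norm $\|u_\lambda\|$ is continuous and nondecreasing for $\lambda\ge0$, and vanishes at zero. For $2\epsilon_\pi/\kappa^2<t<\|u_\infty\|$, choose a finite nonrandom $\lambda>0$ with $\|u_\lambda\|=t$. Write $v=u_\lambda/\lambda+v'$. Then $0\le v'\le M$, and $v'$ vanishes unless $\omega_\lambda=2/\kappa$. If $\hat\lambda>0$ and $\|u_{\hat\lambda}\|>t$, then \eqref{eq:mono} implies
\[
\Pn\{(A\omega_\lambda-1)u_\lambda\}<0\qquad\text{or}\qquad\Pn\{(A\omega_\lambda-1)v'\}<-\rho_n .
\]
Both averages have bounded summands. In the first, the second moment is $O(t^2)$, and the mean is
\[
\E(\pi u_\lambda^2)+\E\{(\pi/\hat\pi-1)u_\lambda\}\ge\kappa t^2-t\epsilon_\pi/\kappa\ge\kappa t^2/2 .
\]
In the second, the mean is at least $\E v'$, and the second moment is $O(\E v')$. Bernstein's inequality bounds the two probabilities by $e^{-cnt^2}$ and $e^{-cn\rho_n}$.

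The case $\hat\lambda<0$ is the same. There $v'$ is supported where $\omega_\lambda=1/2$, so the second average has mean at most $-\E v'/2$, and we bound the probability that it exceeds $\rho_n$. Now $\|u_{\hat\lambda}\|$ is bounded, and $n\rho_n$ grows at least as a positive power of $n$. Integrating the tail bound shows that $W=\|\pi\omega_y-1\|\le\epsilon_\pi/\kappa+\|u_{\hat\lambda}\|$ satisfies
\begin{equation}\label{eq:W}
\E W\lesssim\epsilon_\pi+n^{-1/2}.
\end{equation}

\paragraph{Error in the power.}
Suppress $y$, and let $e=\|v-\eta(y\mid\cdot)\|$. We have $\|\eta(y\mid\cdot)\|\le\sqrt{Mp}$ and
\[
\tilde p-p=\int(\pi\omega_y-1)\,\eta(y\mid\cdot)\,d\Pb .
\]
Therefore
\[
|\tilde p-p|\le\min\big\{2p/\kappa,\ W\sqrt{Mp},\ We+|F(\hat\lambda)|\big\}.
\]
Use the second bound if $e\ge\sqrt p$. Otherwise $\|v\|\lesssim\sqrt p$, and we use the third. By \eqref{eq:balance} and \eqref{eq:W},
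\[
\E|\tilde p-p|\lesssim\min\big\{p,\ \epsilon_\pi\min(\sqrt p,e)+\sqrt{p/n}+\rho_n\big\}.
\]
If $p=0$, then $\tilde p=0$. If $p>0$, the inequality $|x^\alpha-1|\le|x-1|$ for $x\ge0$ gives
\[
\E|\tilde p^\alpha-p^\alpha|\lesssim p^{\alpha-1}\Big\{\min(p,\epsilon_\pi\sqrt p,\epsilon_\pi e)+\min(p,\sqrt{p/n})+\min(p,\rho_n)\Big\}.
\]
Bound each minimum by a weighted geometric mean. The third term contributes at most $\rho_n^\alpha$. The second contributes $O(n^{-\min(\alpha,1/2)})$, which is $O(n^{-1/2}+\rho_n^\alpha)$. For the first term, the weights $(1-\alpha,0,\alpha)$ give $(\epsilon_\pi e)^\alpha$. If $\alpha\le1/2$, the weights $(1-2\alpha,2\alpha,0)$ give $\epsilon_\pi^{2\alpha}$. If $\alpha>1/2$, the weights $(0,2-2\alpha,2\alpha-1)$ give $\epsilon_\pi e^{2\alpha-1}$. Since $\int e(y)^2dy\le\epsilon_\eta^2$, Jensen's inequality bounds the integral of the first term by $\Omega_\alpha$. \qed

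\subsection{Proof of Lemma~\ref{lem:partition}}

Let $q(y)=\E\{\pi(X)\eta(y\mid X)\}$. Then $q\in\mathcal H(s,M)$, $\mu(I)=\int_Iq$, and $q/2\le\tilde p\le2q/\kappa$. Write $\bar q_I=\mu(I)/|I|$.

Let $\mathcal E$ be the event that
\[
|N(I)-n\mu(I)|\le n\mu(I)/10+C_0L
\]
for all dyadic intervals with $|I|\ge n^{-2}$. By Bernstein's inequality and a union bound, $\Pb(\mathcal E)\ge1-n^{-2}$ for an absolute constant $C_0$. Every leaf has length greater than $1/(2n)$, so $\mathcal E$ covers all intervals that the rule examines. We work on $\mathcal E$. For large $C_1$, every leaf has $n\mu(I)\le2\nu_I$. A leaf with $|I|\le1/n$ has $N(I)\le1.1M+C_0L\le C_1L$, so every sparse leaf has $\nu_I=C_1L$.

Fix an initial interval, and let $P$ be the Taylor polynomial of $q$ of degree $k$ at its left endpoint. Then $|q-P|\le Mh^s$ on that interval. By equivalence of norms on polynomials of degree at most $k$, there is a constant $C_*$ depending only on $k$ such that, for each subinterval $I$,
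\begin{equation}\label{eq:markov}
\sup_I|P|+|I|\sup_I|P'|\le C_*(\bar q_I+Mh^s).
\end{equation}
Since $h^s\le L/(n|I|)$, it follows that $\sup_I\tilde p\le C_2\nu_I/(n|I|)$ on every leaf, for a constant $C_2\ge1$ that does not depend on $C_1$. Fix a power of two $S\ge10C_*$.

Now suppose $I$ is flat or is split, so that $N(I)>C_1L$. For $C_1$ large enough,
\begin{equation}\label{eq:heavy}
C_0L\le\frac{n\mu(I)}{20S},\qquad Mh^s\le\frac{\bar q_I}{50},\qquad 0.85\le\frac{N(I)}{n\mu(I)}\le1.15 .
\end{equation}

If $I$ is flat, each of its $S$ subintervals has $1.1\,\bar q_{I'}\ge(0.425-0.05)\bar q_I$, and so $\bar q_{I'}\ge\bar q_I/3$. By \eqref{eq:markov} and \eqref{eq:heavy}, the oscillation of $q$ on $I'$ is at most $(0.102+0.04)\bar q_I<\bar q_I/6$. Hence $q\ge\bar q_I/6$ on $I$, and $\tilde p\ge\nu_I/(14n|I|)$ there. This proves (a) with $c_0=1/(14C_2)$.

For (b), note that \eqref{eq:heavy} makes the average of $P$ on $I$ at least $0.98\,\bar q_I>0$. In particular $P$ is not the zero polynomial. Suppose $P$ has no complex root within distance $100(k+1)|I|$ of $I$. Then $P$ is positive on $I$, and factoring it shows that any two of its values on $I$ have ratio at most $e^{0.01}$. Thus $q\ge0.9\,\bar q_I$ on $I$, and every subinterval $I'$ has
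\[
N(I')\ge(0.81-0.05)\,n\mu(I)/S\ge N(I)/(2S).
\]
So $I$ is flat. An interval that is split must therefore lie within $100(k+1)|I|$ of one of at most $k$ roots. There are $O(1)$ such intervals of each length. Every leaf other than the initial interval is half of one of them, which proves (b). The last assertions follow by summing over the $1/h$ initial intervals and the $O(L)$ dyadic lengths. \qed

\subsection{Proof of Lemma~\ref{lem:bv}}

\paragraph{A variance formula.}
Let $V$ be bounded and complex valued, with $\E V=\vartheta$ and $\sigma^2=\E|V|^2/n$. The generating functional of the Poisson process gives
\[
\E\prod_i\{1+tV(Z_i)/n\}\{1+t'\overline{V(Z_i)}/n\}=\exp(t\vartheta+t'\bar\vartheta+tt'\sigma^2).
\]
For a real polynomial $Q$ of degree $D$, applying $Q(\partial_t)$ to $\prod_i\{1+tV(Z_i)/n\}$ at $t=0$ gives $U_Q(V)$. Hence
\[
\E U_Q(V)=Q(\vartheta),\qquad
\E|U_Q(V)-Q(\vartheta)|^2=\sum_{j=1}^D\frac{\sigma^{2j}}{j!}|Q^{(j)}(\vartheta)|^2 .
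\]
Suppose $|Q|\le B$ on the disc of radius $\delta$ about $\vartheta$. By Cauchy's inequality, the $j$th term is at most $B^2j!(\sigma/\delta)^{2j}$. Therefore
\begin{equation}\label{eq:uvar}
\E|U_Q(V)-Q(\vartheta)|^2\le2B^2\sigma^2/\delta^2\qquad\text{whenever }D\sigma^2/\delta^2\le1/2 .
\end{equation}

\paragraph{The damped kernel.}
Fix $y$ in a leaf $I$. Put $\theta=\tilde p(y)/b_I\in[0,1]$, $\theta(z)=\E V_{y,z}$ and $R=2^{s/2}$. With the weights $\omega_y$ held fixed, the function
\[
f(y')=\E\{\pi(X)\omega_y(X)\eta(y'\mid X)\}
\]
belongs to $\mathcal H(s,2M/\kappa)$, and $f(y)=\tilde p(y)$. The kernel $K_{I_j}$ reproduces polynomials of degree $k$ and is bounded by $(k+1)^2/|I_j|$. So
\[
\Big|\int K_{I_j}(y,y')f(y')\,dy'-\tilde p(y)\Big|\le C\,2^{-js}|I|^s .
\]
For $j\ge1$, the coefficient of $z^j$ in $\theta(z)$ is therefore $O(2^{-js}|I|^s/b_I)$. Thus $\theta(z)$ extends analytically to $|z|<2^s$, and telescoping gives $\theta(1)=\theta$. Since $|I|^{s+1}\le L/n$,
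\begin{equation}\label{eq:thetaz}
|\theta(z)-\theta|\le CL/\nu_I\qquad(|z|\le R).
\end{equation}
For $|z|\le1/4$, the kernel bound gives $|V_{y,z}|\le CA\one(Y\in I)/(|I|b_I)$. By Lemma~\ref{lem:partition}(a),
\begin{equation}\label{eq:sigmaz}
\E|V_{y,z}|^2/n\le C/\nu_I\qquad(|z|\le1/4).
\end{equation}
The constants in \eqref{eq:thetaz} and \eqref{eq:sigmaz} do not depend on $C_1$, and $\nu_I\ge C_1L$. Choose $C_1$ so large that \eqref{eq:thetaz} is at most $c_0/2$, and the condition in \eqref{eq:uvar} holds with $\delta=c_0/2$ for all degrees up to $D_1$. Note that $D_0\le D_1$.

\paragraph{The polynomials.}
Let $B_I$ be the maximum of $|Q_I|$ on the disc of radius $c_0$ about $\theta$. On a flat leaf, $\theta\in[c_0,1]$, so this disc lies in $|x-1|\le1$. Since $\sum_{j\ge1}|\binom\alpha j|=1$, we get
\[
B_I\le2,\qquad|Q_I(\theta)-\theta^\alpha|\le(1-c_0)^{D_1}\le1/n .
\]
On a sparse leaf, $|Q_I|\le2$ on $[0,1]$, so (F1) and (F3) give
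\[
B_I\le2\cdot15^{D_0},\qquad|Q_I(\theta)-\theta^\alpha|\lesssim L^{-2\alpha}.
\]
Flat leaves have $\nu_I\le n$, and sparse leaves have $\nu_I=C_1L$. So in both cases
\begin{equation}\label{eq:approx}
|Q_I(\theta)-\theta^\alpha|\lesssim(L\nu_I)^{-\alpha}.
\end{equation}
Also, every large leaf is flat.

\paragraph{Pointwise bounds.}
Write $Q_I\{\theta(z)\}=\sum_ja_jz^j$. Cauchy's formula on $|z|=1/4$ gives $\E\hat a_j=a_j$. Combined with Minkowski's inequality, \eqref{eq:uvar} and \eqref{eq:sigmaz}, it also bounds the standard deviation of $\hat a_j$ by $C4^jB_I/\sqrt{\nu_I}$. Hence
\[
\var\{\hat r(y)\}\lesssim16^{m_I}B_I^2\,b_I^{2\alpha}/\nu_I .
\]
By the choice of $D_0$ and $m_I$, we have $16^{m_I}B_I^2\lesssim\Lambda_I$. This proves the variance bound in \eqref{eq:pointwise}.

Within distance $c_0/2$ of $\theta$, Cauchy's inequality gives $|Q_I'|\le2B_I/c_0$. By \eqref{eq:thetaz}, it follows that $|Q_I\{\theta(z)\}-Q_I(\theta)|\lesssim B_IL/\nu_I$ on $|z|=R$. So $|a_j|\lesssim B_I(L/\nu_I)R^{-j}$ for $j\ge1$. Since $\sum_ja_j=Q_I(\theta)$,
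\[
\Big|\sum_{j\le m_I}a_j-Q_I(\theta)\Big|\lesssim B_IR^{-m_I}L/\nu_I .
\]
On a large leaf, the right side is $O(L/\nu_I)$, and $L/\nu_I\le(L\nu_I)^{-\alpha}$ by the definition of a large leaf. On any other leaf, $R^{-m_I}\le32^{-D_0}$, so the right side is $O(2^{-D_0})$. This is a negative power of $n$, while $\nu_I$ is at most a power of $L$. So it is again $O\{(L\nu_I)^{-\alpha}\}$. Adding \eqref{eq:approx} and multiplying by $b_I^\alpha$ proves the bias bound in \eqref{eq:pointwise}.

\paragraph{Integrated bounds.}
Note that $\rho_n\asymp h^s/L^2\asymp1/(nhL)$. By Lemma~\ref{lem:partition},
\[
\int|\bar r-\tilde p^\alpha|\lesssim(nL)^{-\alpha}\sum_I|I|^{1-\alpha}\lesssim(nhL)^{-\alpha}\asymp\rho_n^\alpha .
\]
The restriction of $\hat r$ to $I$ uses only the Poisson points with $Y\in I$, so different leaves are independent. For $|w|\le1$, therefore,
\[
\var\Big(\int w\hat r\Big)\lesssim\sum_I\Lambda_I|I|^2b_I^{2\alpha}/\nu_I .
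\]
A large leaf contributes $O(|I|b_I^{2\alpha-1}/n)$, and satisfies $h^s\le b_I\le2M/(\kappa c_0)$. If $\alpha\ge1/2$, the large leaves contribute $O(1/n)$ in total. If $\alpha<1/2$, they contribute $O(h^{s(2\alpha-1)}/n)=O(h^{2\alpha s+1})$, which is $o(\rho_n^{2\alpha})$. The remaining leaves contribute at most
\[
L^Cn^{\zeta-2\alpha}\sum_I|I|^{2-2\alpha}\lesssim L^Cn^\zeta h\,(nh)^{-2\alpha}=o(\rho_n^{2\alpha}),
\]
because $\zeta<1/(s+1)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:rootn}}

Write $\hat r-p^\alpha=(\hat r-\bar r)+(\bar r-\tilde p^\alpha)+(\tilde p^\alpha-p^\alpha)$. By Lemmas~\ref{lem:weights} and~\ref{lem:bv},
\[
\E\Big\{\one_{\mathcal E}\Big|\int w(\hat r-p^\alpha)\Big|\Big\}\lesssim R_{n,\alpha}
\]
uniformly over fixed functions with $|w|\le1$. Taking $w=\one_{[0,t]}$ and integrating over $t$ gives $\E(\one_{\mathcal E}\|\hat r-p^\alpha\|_*)\lesssim R_{n,\alpha}$. Now apply \eqref{eq:stab}. The complement of $\mathcal E$ contributes $O(n^{-2})$, since $\mathcal B$ is bounded. The matching lower bound is Theorem~\ref{thm:lower}.

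For the corollary, $\rho_n^\alpha=n^{-\alpha s/(s+1)}L^{-\alpha(s+2)/(s+1)}$. This is $O(n^{-1/2})$ exactly when $\alpha s/(s+1)\ge1/2$, that is, when $s(2\alpha-1)\ge1$. If $\epsilon_\pi=\epsilon_\eta$, then $\Omega_\alpha=\epsilon_\pi^{2\alpha}$. \qed

\subsection{Proof of Theorem~\ref{thm:uppereff}}

Condition on the first two folds for each arm, and assume that $\mathcal E$ holds for both. The complement contributes $O(n^{-2})$. Let $\xi_a=\hat r_a-\bar r_a$. Leaves have length greater than $1/(2n)$, so \eqref{eq:pointwise} shows that $\bar r_1$ and $\bar r_0$ are bounded by a constant. Decompose
\[
\int\hat r_1\hat r_0-\int\sqrt{p_1p_0}
=\int(\bar r_1\bar r_0-\sqrt{p_1p_0})+\int\xi_1\bar r_0+\int\xi_0\bar r_1+\int\xi_1\xi_0 .
\]
The first term is $O(\sum_a\int|\bar r_a-\sqrt{p_a}|)$. Its expected absolute value is $O(R_{n,1/2})$ by Lemma~\ref{lem:weights} and \eqref{eq:integrated}. The next two terms are centered, with standard deviations $O(R_{n,1/2})$ by \eqref{eq:integrated}.

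For the last term, \eqref{eq:pointwise} with $\alpha=1/2$ gives $\var\{\xi_a(y)\}\lesssim n^{\zeta-1}/|I|$ on a leaf $I$ of arm $a$. The processes $\xi_1$ and $\xi_0$ are centered and independent, and each is independent across its own leaves. Summing over the leaves $I$ of arm $1$ and $I'$ of arm $0$,
\[
\E\Big(\int\xi_1\xi_0\Big)^2\lesssim n^{2\zeta-2}\sum_{I,I'}\frac{|I\cap I'|^2}{|I||I'|}
\le n^{2\zeta-2}\sum_I1\lesssim\frac{n^{2\zeta-2}L}{h}=o(\rho_n),
\]
since $2\zeta<1$. Truncating $\hat\psi$ to $[0,2]$ cannot increase its error. Finally, $n^{-1/2}=o(\sqrt{\rho_n})$, so $R_{n,1/2}$ has the order of the lower bound in Theorem~\ref{thm:lowereff}. \qed

\end{document}
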